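# HOW MUCH TO REMEMBER: THE SHARP PRICE OF BOUNDED MEMORY UNDER DEPLOYMENT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A history representation can be Markov in every deployment environment and still lose worst-case return, because the discarded past carries evidence about which environment is running. We determine how much of this loss $m$ additional bits of recurrent memory can recover. We consider tabular problems with horizon $T$, at most $n$ transition entries, a known deployment family, and a representation that retains the current observation. Conditional variation is at most $b$ in every environment, and deployment kernels lie within total variation $\rho$ of the nominal kernel. With $\beta=\min\{1,Tb\}$ and $x=\min\{1,T\rho\}$, the largest possible loss relative to the full-history optimum is

$$\Theta\Big(T\Big[\beta+x^2\min\Big\{1,\frac{\log n}{\sqrt m}\Big\}+x^3\Big]\Big).$$

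The upper bound holds for all parameters and any number of environments. The lower bound holds for $T\ge16$, $n\ge T^{30}$, and $m$ up to a constant fraction of the $T\log n$ bits that suffice to store the whole history. In this range, memory reduces the second-order term at a square-root rate, but leaves the order of the other two terms unchanged.

## 1 INTRODUCTION

A robust controller has two reasons to remember its past. Earlier observations may help predict the next outcome within a fixed environment. They may also indicate which environment it faces. A Markov state removes the first reason. The second remains when the deployment family is nonrectangular, meaning that its transition probabilities are coupled across states or stages (Wiesemann et al., 2013).

*Choosing What to Remember* (Anonymous, 2027) certifies policies built on a history representation $e$. Its uncertainty radius is the sum of an estimation error, a variation bound $b$, and a deployment radius $\rho$. Without estimation error, its Theorem 5 bounds the representation loss by $T(T+1)(b+\rho)$. Its Appendix A.1 notes that this loss can be positive even when $e$ is predictively sufficient. We ask how far the loss can be lowered by adding a recurrent encoding of a given size to $e$.

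Earlier work shows that almost-sure reachability across several environments can require exponentially many memory states (van der Vegt et al., 2023). Finite-memory approximations are also known, with sizes that depend on the number of environments (Chatterjee et al., 2025). We know of no earlier result that gives matching bounds on return in terms of memory and perturbation radius. Appendix B gives further comparisons.

**Our approach.** A perturbation affects an episode with probability at most $x$. One departure from the nominal dynamics can change the payoff. Profiting from evidence requires a second departure, which supplies that evidence. We show that a small importance sample of transitions captures this second-order effect. A third departure can reveal, after the fact, which earlier observation mattered. Preparing for it requires storing a constant fraction of the history.

### 1.1 Statement of Contributions

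All results concern the tabular setting of Assumption 1, with a known deployment family.

1. We construct $m$-bit controllers whose loss is at most a constant times the expression in the abstract (Theorem 3). The bound does not depend on the number of environments.
2. We prove a matching lower bound, including the logarithm, for $T\ge16$, $n\ge T^{30}$, and $m\le2^{-14}T\log n$ (Theorem 4). It limits every certificate based on such encodings, whatever the amount of data.
3. For predictively sufficient representations and the same $T,n$, we determine the memory required for a target loss in three regimes (Corollary 5).

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $\log$ for the base-two logarithm, TV for total variation distance, and $\delta_\theta$ for unit mass at $\theta$.

### 2.1 Histories, environments, and returns

An *instance* has a horizon $T$, a finite action set $\mathcal A$, finite represented-state sets $\mathcal Z_t$, and finite outcome sets $\mathcal Y_t\subset[0,1]\times\mathcal Z_{t+1}$. The initial state has law $\lambda$. After action $A_t$, the outcome is $Y_t=(R_t,Z_{t+1})$. The history and the current *transition* are

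$$H_t=(Z_1,A_1,R_1,\dots,Z_t),\qquad X_t=(t,Z_t,A_t,Y_t).$$

This describes any representation that retains the current observation, such as a memory window, since its represented history determines the original history. States that end no history are discarded. The instance has *size at most* $n$, where $n\ge2$ is an integer, if $\sum_t|\mathcal Z_t||\mathcal A||\mathcal Y_t|\le n$.

An environment $M$ assigns an outcome law $\nu_t^M(\cdot\mid h,a)$ to each history and action. An instance specifies a nominal environment $M_0$ and a nonempty deployment family $\mathfrak M$, possibly infinite. For a randomized history policy $\pi$, put

$$J_M(\pi)=\mathbb E_{M,\pi}\sum_{t=1}^TR_t,\qquad J(\pi)=\inf_{M\in\mathfrak M}J_M(\pi),\qquad J^\star=\sup_\pi J(\pi).$$

### 2.2 Recurrent memory and policy classes

An *$m$-bit controller* has a memory $W_t$ with at most $2^m$ values. It draws $W_1$ from a fixed distribution, and then draws

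$$A_t\sim\pi_t(\cdot\mid Z_t,W_t),\qquad W_{t+1}\sim\mathrm{upd}_t(\cdot\mid W_t,X_t).$$

Both kernels may be arbitrary and may depend on the instance. Averaging over the memory gives a history policy with the same return in every environment. Let $J_m^\star$ be the supremum of $J$ over these controllers, and define the *memory loss*

$$\Delta_m=J^\star-J_m^\star.$$

Thus $\Delta_0$ is the representation loss $\Delta(e)$ of Anonymous (2027).

## 3 Problem description

**Assumption 1 (Variation and deployment radius).** For every $M\in\mathfrak M\cup\{M_0\}$, stage $t$, action $a$, and histories $h,h'$ ending in the same represented state,

$$\mathrm{TV}\big(\nu_t^M(\cdot\mid h,a),\nu_t^M(\cdot\mid h',a)\big)\le b,\qquad \mathrm{TV}\big(\nu_t^M(\cdot\mid h,a),\nu_t^{M_0}(\cdot\mid h,a)\big)\le\rho.$$

The case $b=0$ is *predictive sufficiency*. Each environment then has a Markov kernel $P_t^M(\cdot\mid z,a)$, and we write $P^0$ for the nominal one. Anonymous (2027) imposes the first inequality only on $M_0$. Section 5.2 shows that the distinction matters.

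Throughout, let

$$\beta=\min\{1,Tb\},\qquad x=\min\{1,T\rho\},\qquad \psi=\min\{1,(\log n)/\sqrt m\},$$

with $\psi=1$ when $m=0$.

**The problem.** Determine, up to universal constants, the supremum of $\Delta_m$ over instances of horizon $T$ and size at most $n$ that satisfy Assumption 1.

## 4 APPROACH: SAMPLING THE EVIDENCE

In this section $b=0$ and $0<T\rho\le1$.

### 4.1 Perturbations as reward shifts

Fix a Markov kernel $\bar P$, called the *center*, with optimal value functions $\bar V_t,\bar Q_t$. Define its action gaps and the reward shift of environment $M$ by

$$g_t(z,a)=\bar V_t(z)-\bar Q_t(z,a)\ge0,\qquad \phi_t^M(z,a)=(P_t^M-\bar P_t)(\cdot\mid z,a)\big[R+\bar V_{t+1}(Z')\big].$$

Brackets denote integration. We regard $\phi^M$ as a vector with at most $n$ coordinates, indexed by $(t,z,a)$.

**Lemma 1 (Centering).** *Suppose $P^M$ is within TV distance $\epsilon$ of $\bar P$ at every input. Then $\|\phi^M\|_\infty\le T\epsilon$, and every policy satisfies*

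$$J_M(\pi)=\lambda[\bar V_1]+\mathbb E_{M,\pi}\sum_t(\phi_t^M-g_t)(Z_t,A_t).\tag{1}$$

This is the usual performance-difference identity (Kakade & Langford, 2002).

### 4.2 The sampling controller

Fix a finitely supported prior $q$ on $\mathfrak M$ and take $\bar P=\mathbb E_qP^M$. For a transition $X=(t,z,a,y)$, define

$$\xi^M(X)=\frac{P_t^M(y\mid z,a)}{\bar P_t(y\mid z,a)}-1,\qquad \sigma(X)=\mathbb E_q|\xi^M(X)|,\qquad w(X)=\mathbb E_q[\xi^M(X)\phi^M].$$

Set $\xi^M(X)=0$ when the denominator vanishes. The score $\sigma(X)$ measures how far this one transition would move the prior. The vector $w(X)$ is the resulting posterior mean of the reward shift.

**Algorithm 1** Sampling controller for a prior

**Input:** prior $q$ and integer $k\ge\ln(2n)$.

1. **Mark:** after transition $X$, mark it with probability $p(X)=\min\{1,k\sigma(X)/(4x)\}$.
2. **Store:** keep the first $2k$ marked transitions. Let $\mathcal L_t$ be the list before stage $t$.
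3. **Estimate:** let $\widetilde F_t$ be the vector $\sum_{X\in\mathcal L_t}w(X)/p(X)$, clipped coordinatewise to $[-2x,2x]$.
4. **Act:** use the backward-induction policy for the MDP with state $(Z_t,\mathcal L_t)$, outcome kernel $\bar P$, and reward $\widetilde F_t(t,Z_t,A_t)-g_t(Z_t,A_t)$.

**Proposition 2 (Guarantee under a prior).** *The controller $\widetilde\pi$ of Algorithm 1 has at most $(n+1)^{2k}$ memory states and satisfies*

$$\mathbb E_qJ_M(\widetilde\pi)\ge J^\star-48Tx^2\sqrt{\ln(2n)/k}-128Tx^3.$$

The proof is in Appendix A.2. Clipping keeps the expected sum of future action gaps below $4Tx$ at every memory state. This prevents an extra factor of $T$ in the remainder.

## 5 THEORETICAL GUARANTEES

### 5.1 What bounded memory achieves

**Theorem 3 (Upper bound).** *Under Assumption 1, every instance of size at most $n$ satisfies, for every integer $m\ge0$,*

$$\Delta_m\le T\big(2\beta+192x^2\psi+134x^3\big).$$

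*Moreover, $\Delta_m=0$ when $m\ge T\log n$.*

The proof (Appendix A.3) removes the prior by minimax duality. This produces a mixture of controllers, and the identity of the selected controller must be stored. Up to a cubic remainder, returns are quadratic polynomials in the perturbation. A mixture of only $(n+1)^2$ controllers therefore suffices.

### 5.2 What bounded memory cannot achieve

**Theorem 4 (Matching lower bound).** *Let $T\ge16$, $n\ge T^{30}$, $0\le m\le2^{-14}T\log n$, and $b,\rho\in[0,1]$. Some instance of horizon $T$ and size at most $n$, with a finite deployment family, satisfies Assumption 1 and*

$$\Delta_m\ge2^{-26}\,T\big(\beta+x^2\psi+x^3\big).$$

**Corollary 5 (Memory needed for a target loss).** *Let $b=0$, $\rho>0$, $T\ge16$, and $n\ge T^{30}$. Let $m^\star(\varepsilon)$ be the least $m$ for which every instance with these parameters has $\Delta_m\le\varepsilon T$. There are universal constants $c,C>0$ such that*

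$$m^\star(\varepsilon)=\begin{cases}0,&\varepsilon\ge Cx^2,\\[2pt] \Theta\big(\min\{T\log n,\ x^4\log^2n/\varepsilon^2\}\big),&Cx^3\le\varepsilon\le cx^2,\\[2pt] \Theta(T\log n),&0\le\varepsilon\le cx^3.\end{cases}$$

Both statements are proved in Appendix A.7.

**Relation to COR-FQI.** The selection procedure of Anonymous (2027) returns an interval $[\max_eL(e),\min_eU(e)]$. Suppose each candidate has the form $(Z_t,W_t)$, with an $m$-bit recurrent encoding $W_t$. Whenever the bounds are valid, $L(e)\le J_m^\star$ and $U(e)\ge J^\star$. The interval then has width at least $\Delta_m$. Theorem 4 thus applies to every improvement of the calibration or the selection rule.

If variation is bounded only in the nominal environment, the first-order dependence on $\rho$ cannot be improved. For the parameters of Theorem 4, Appendix A.7 gives an instance with zero nominal variation and $\Delta_m\ge2^{-7}Tx$. Bounding variation in the deployment environments is what permits the higher-order rates.

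## 6 Hard instances

We use the parameters of Theorem 4. Replacing $\rho$ and $b$ by their minima with $1/T$ leaves $x$ and $\beta$ unchanged, so assume $\rho,b\le1/T$. Set

$$r=\lfloor T/8\rfloor,\qquad \ell=\lfloor(\log n)/6\rfloor,\qquad N=2^\ell.$$

The hypotheses imply

$$\frac x{16}\le r\rho\le\frac x8,\qquad \ell\ge\max\Big\{20,\frac{\log n}7\Big\},\qquad \sqrt N\ge44T,\qquad m\le\frac{r\ell}{128}.\tag{2}$$

### 6.1 From guessing to robust control

A *guessing game* draws a hidden parameter $\theta$ uniformly from a finite set $\Theta$. It then shows signals $\omega_1,\dots,\omega_s$, where $r+2\le s\le2r+1$. Given $\theta$, the signals are independent. Each has a law within TV distance $\rho$ of a reference law that does not depend on $\theta$. Signal $r+1$ is always blank. The player finally chooses $a$ and receives $f(\theta,\omega_s,a)\in[-1,1]$.

We allow at most $N$ actions, $2N^2$ values for each signal, and $N+1$ values for the last signal. Let $v^\star$ be the best expected payoff. Let $v_m$ be the best expected payoff when the first $r$ signals must be replaced by a randomized $m$-bit message before the later signals appear.

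**Lemma 6 (Embedding).** *Every such game yields an instance of horizon $T$ and size at most $n$, with variation zero and radius $\rho$, for which*

$$\Delta_m\ge\frac{Tx}{256}(v^\star-v_m).$$

### 6.2 The third-order term: a key that arrives late

Let $\Theta=[N]^2$, and call the coordinates of $\theta$ its *key* and *value*. Each of the first $r$ signals has law $(1-\rho)\mathrm{Unif}(\Theta)+\rho\delta_\theta$. After the blank, each of $r$ further signals shows the key with probability $\rho$ and is otherwise blank. The payoff is one for guessing the value and zero otherwise.

**Proposition 7 (Late key).** *In this game, $v^\star-v_m\ge2^{-10}x^2$.*

A single planted signal looks like any other until the key arrives. By then, the controller has discarded most of the stream.

### 6.3 The second-order term: a parity query

Set $d=\min\{\ell,r\}$ and $\kappa=\max\{d,128m/\ell\}\le r$. Let $\Theta=[d]\times\mathbb F_2^\ell$. The reference law $Q$ gives a uniform element of $\Theta$ with probability $\kappa/r$ and a blank otherwise. Each of the first $r$ signals has law $(1-\rho)Q+\rho\delta_\theta$.

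After the blank, the player sees an independent uniform $u\in\mathbb F_2^\ell\setminus\{0\}$. It chooses $a\in\{-1,1\}^d$ and receives

$$f((j,i),u,a)=a_j(-1)^{u\cdot i}.$$

**Proposition 8 (Parity query).** *In this game, $v^\star-v_m\ge2^{-13}x\psi-2^{-6}x^2$.*

The rate of uninformative signals is chosen to exceed the memory budget by a constant factor. The $d$ separate votes produce the exact logarithmic dependence in $\psi$.

## 7 Conclusion

For tabular problems with a sufficiently large polynomial size bound, we determined the worst-case price of recurrent memory up to universal constants, for budgets up to a constant fraction of the history. Conditional variation costs first order. Deployment uncertainty contributes a second-order term that can be compressed and a third-order term that cannot.

Our upper bound concerns what a policy class can achieve. It uses the kernels of the deployment family, which the COR-FQI learner does not receive, and we do not claim efficient planning. The lower bounds use large state and action sets, and the constants are not optimized. The sharp rate for a fixed number of states and actions remains open.

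## A APPENDIX

### A.1 Conventions used in the proofs

Expectations of a function under two laws differ by at most its span times their TV distance. We also use the standard coupling bound. Suppose two environments have kernels within TV distance $\epsilon$ everywhere. Under any policy and from any history, their future trajectory laws are then within $T\epsilon$, so their expected returns are within $T^2\epsilon$.

We omit the arguments $(Z_t,A_t)$ in sums over stages.

*Proof of Lemma 1.* The function $R+\bar V_{t+1}(Z')$ takes values in $[0,T]$, which gives the norm bound. Also,

$$\mathbb E_M[R_t+\bar V_{t+1}(Z_{t+1})-\bar V_t(Z_t)\mid H_t,A_t]=\phi_t^M-g_t.$$

Summing over $t$ gives (1). □

### A.2 Proof of Proposition 2

Only environments in the support of $q$ are needed. Each is absolutely continuous with respect to $\bar P$ and within TV distance $2\rho$ of it. Hence

$$\|\phi^M\|_\infty\le2x,\qquad \|w(X)\|_\infty\le2x\sigma(X),\qquad \mathbb E_q\phi^M=0,\qquad \mathbb E_q\xi^M(X)=0.$$

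Run the marking process alongside an arbitrary policy, which may use earlier marks. Let $B_t\in\{0,1\}$ be the mark of $X_t$. Let $\mathcal F_t$ be generated by $H_t,B_1,\dots,B_{t-1}$, and write $\bar{\mathbb E}$ for expectation under $\bar P$. With $\xi_t^M=\xi^M(X_t)$,

$$\bar{\mathbb E}[\xi_t^M\mid\mathcal F_t,A_t]=0,\qquad \bar{\mathbb E}[|\xi_t^M|\mid\mathcal F_t,A_t]\le4\rho,\qquad \bar{\mathbb E}[\sigma(X_t)\mid\mathcal F_t]\le4\rho.\tag{A.1}$$

**Linearizing the likelihood.** The likelihood ratio of $M$ to $\bar P$, up to and including $A_t$, is $\Lambda_t^M=\prod_{s<t}(1+\xi_s^M)$. Since $\Lambda_t^M-1=\sum_{s<t}\Lambda_s^M\xi_s^M$, (A.1) gives $\bar{\mathbb E}|\Lambda_t^M-1|\le4\rho(t-1)$. Therefore

$$\sum_{t=1}^T\bar{\mathbb E}\big|(\Lambda_t^M-1)\xi_t^M\big|\le8x^2,\qquad \bar{\mathbb E}\Big|\Lambda_t^M-1-\sum_{s<t}\xi_s^M\Big|\le8x^2.\tag{A.2}$$

Define the vectors $F_t=\mathbb E_q[\Lambda_t^M\phi^M]$ and $S_t=\sum_{s<t}w(X_s)$. The second inequality in (A.2) gives

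$$\bar{\mathbb E}\|F_t-S_t\|_\infty\le16x^3.\tag{A.3}$$

It also gives $\bar{\mathbb E}|\mathbb E_q\Lambda_t^M-1|\le8x^2$. Because $\|F_t\|_\infty\le2x\,\mathbb E_q\Lambda_t^M$,

$$\bar{\mathbb E}\|F_t-\mathrm{clip}(F_t)\|_\infty\le16x^3,\tag{A.4}$$

where clipping is to $[-2x,2x]$.

**Sampling error.** Let $\widehat S_t=\sum_{s<t}B_sw(X_s)/p(X_s)$, with $0/0=0$. Each coordinate of $\widehat S_t-S_t$ is a martingale. Its increment vanishes when $p(X_s)\in\{0,1\}$. Otherwise $\|w(X_s)\|_\infty/p(X_s)\le8x^2/k$.

After division by $8x^2/k$, each increment thus has absolute value at most one. Its conditional second moment is at most $\bar{\mathbb E}[p(X_s)\mid\mathcal F_s]\le k/T$.

Apply $e^y\le1+y+y^2$ for $|y|\le1$ at each stage. For $0<u\le1$, each normalized coordinate then has moment generating function at most $e^{u^2k}$ at $\pm u$. There are at most $n$ coordinates, so Jensen's inequality gives

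$$\bar{\mathbb E}\|\widehat S_t-S_t\|_\infty\le\frac{8x^2}k\Big(\frac{\ln(2n)}u+uk\Big)=16x^2\sqrt{\frac{\ln(2n)}k}\tag{A.5}$$

at $u=\sqrt{\ln(2n)/k}\le1$.

**Overflow.** Let $K_s=\sum_{j<s}B_j$. We have $\bar{\mathbb E}\,2^{K_s}\le(1+k/T)^T\le e^k$. Hence the event $K_s\ge2k$ has probability at most $(e/4)^k\le k^{-1/2}$. This event is $\mathcal F_s$-measurable. The terms of $\widehat S_t$ omitted from the stored list therefore have expected total norm at most

$$\sum_s\bar{\mathbb E}\big[\mathbf 1\{K_s\ge2k\}\|w(X_s)\|_\infty\big]\le T\cdot k^{-1/2}\cdot8x\rho=8x^2k^{-1/2}.$$

Clipping is nonexpansive and $\ln(2n)\ge1$. Combining this estimate with (A.3)–(A.5) yields, for every policy,

$$\bar{\mathbb E}\|\widetilde F_t-F_t\|_\infty\le24x^2\sqrt{\ln(2n)/k}+32x^3.\tag{A.6}$$

**The action gaps.** Call a policy *safe* if $\Gamma_t:=\bar{\mathbb E}[\sum_{s\ge t}g_s\mid\mathcal F_t]\le4Tx$ almost surely for all $t$. Under $\bar P$, the variable $g_t+\Gamma_{t+1}-\Gamma_t$ has mean zero given $\mathcal F_t$. A change of measure and (A.1) give

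$$\mathbb E_M[g_t+\Gamma_{t+1}-\Gamma_t]=\bar{\mathbb E}[\Lambda_t^M\xi_t^M\Gamma_{t+1}].$$

Sum over $t$ and average over $q$. Since $\mathbb E_q\xi_t^M=0$, we may replace $\Lambda_t^M$ by $\Lambda_t^M-1$. For a safe policy, (A.2) then gives

$$\Big|\mathbb E_q\mathbb E_M\sum_tg_t-\bar{\mathbb E}\sum_tg_t\Big|\le32Tx^3.\tag{A.7}$$

Define

$$G(\pi)=\lambda[\bar V_1]+\bar{\mathbb E}\sum_t\big(\widetilde F_t(t,Z_t,A_t)-g_t\big).$$

We have $\mathbb E_q\mathbb E_M\phi_t^M(Z_t,A_t)=\bar{\mathbb E}F_t(t,Z_t,A_t)$. Thus (1), (A.6), and (A.7) show that every safe policy satisfies

$$|\mathbb E_qJ_M(\pi)-G(\pi)|\le\eta:=24Tx^2\sqrt{\ln(2n)/k}+64Tx^3.\tag{A.8}$$

**Safety of the controller.** The pair $(Z_t,\mathcal L_t)$ is a controlled Markov chain under $\bar P$. Hence $\widetilde\pi$ maximizes $G$ over all the policies considered above.

From any such pair, choosing actions with zero gap earns at least $-2Tx$ in the MDP of Algorithm 1. The optimal continuation earns at least as much. Its $\widetilde F$ terms contribute at most $2Tx$, so its expected future gaps total at most $4Tx$. Thus $\widetilde\pi$ is safe.

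**Safety of the comparator.** Let $\pi$ be any history policy. Form $\pi'$ by switching permanently to a $\bar P$-optimal policy at the first history where the continuation value of $\pi$ under $\bar P$ is below $\bar V_t(Z_t)-4Tx$. Switching can only increase values under $\bar P$, so $\pi'$ is safe.

Continuation values under $M$ and $\bar P$ differ by at most $2Tx$ for each policy. The switch therefore also improves the continuation in $M$, giving $J_M(\pi')\ge J_M(\pi)$. By (A.8),

$$\mathbb E_qJ_M(\widetilde\pi)\ge G(\widetilde\pi)-\eta\ge G(\pi')-\eta\ge\mathbb E_qJ_M(\pi')-2\eta\ge J(\pi)-2\eta.$$

Take the supremum over $\pi$. Finally, each of the $2k$ list positions is empty or holds one of at most $n$ transitions. □

### A.3 Proof of Theorem 3

Storing every transition takes at most $n^T$ memory states, which proves the last claim. If $T\rho>1$ or $Tb>1$, the bound follows from $\Delta_m\le T$. Assume otherwise.

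**Removing variation.** For each $(t,z)$, choose one history ending in $z$. In every environment, replace the kernels at all histories ending in $z$ by those at the chosen history. The new instance has variation zero and radius $\rho$. Every return changes by at most $T^2b$, so $\Delta_m$ changes by at most $2T\beta$.

It remains to treat $b=0$. We may assume $\rho>0$, since otherwise there is a single MDP.

**The base case $m=0$.** A first-order expansion gives

$$\Delta_0\le12Tx^2.\tag{A.9}$$

To see this, center at $P^0$, so that $\|\phi^M\|_\infty\le x$. Consider the bilinear game $\max_o\min_\phi\langle o,\phi-g\rangle$. Here $o$ ranges over nominal state–action occupancy measures, and $\phi$ ranges over the closed convex hull of the $\phi^M$. Both sets are compact and convex. Let $(o^*,\phi^*)$ be a saddle point, with value $v$.

Let $U_t$ be the optimal value function for kernel $P^0$ and reward $\phi^*-g$. Then $\lambda[U_1]=v$. Also $|U_t|\le Tx$, because $g\ge0$ and every state has an action with zero gap.

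Let $\pi^*$ be a Markov policy with occupancy $o^*$, chosen greedy for $U$ at unvisited states. Since $o^*$ is optimal for this reward, $\pi^*$ uses only greedy actions. Telescoping $U$ in environment $M$ gives

$$\mathbb E_{M,\pi}\sum_t(\phi_t^*-g_t)\le v+2Tx^2\quad\text{for all }\pi,\qquad \mathbb E_{M,\pi^*}\sum_t(\phi_t^*-g_t)\ge v-2Tx^2.$$

The sum $\sum_t(\phi_t^M-\phi_t^*)$ has span at most $4Tx$. By coupling, its expectation under $(M,\pi)$ is within $4Tx^2$ of $\langle o^\pi,\phi^M-\phi^*\rangle$, where $o^\pi$ is the nominal occupancy.

For $\pi^*$, this inner product is nonnegative for every $M$, by the saddle-point property. For any $\pi$, its infimum over $M$ is nonpositive, because $\phi^*$ lies in the closed convex hull. By (1),

$$J(\pi^*)\ge\lambda[\bar V_1]+v-6Tx^2,\qquad J^\star\le\lambda[\bar V_1]+v+6Tx^2.$$

This proves (A.9). It also proves the theorem when $m<16\log^2n$, since then $\psi\ge1/4$.

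**Removing the prior.** Now let $m\ge16\log^2n$ and set

$$k=\Big\lfloor\frac m{2\log(n+1)}\Big\rfloor-1\ge\frac m{8\log n}\ge2\log n\ge\ln(2n).$$

Let $\mathcal C$ be the finite set of deterministic controllers on a fixed memory set of size $(n+1)^{2k}$. Every randomized controller on this set is a mixture of members of $\mathcal C$. Indeed, its stagewise tables can be sampled in advance, since each is consulted once.

Apply the minimax theorem to mixtures over $\mathcal C$ and the closed convex hull of the vectors $(J_M(c))_{c\in\mathcal C}$. Proposition 2 gives one mixture whose return is at least $J^\star-2\eta$ in every environment, with $\eta$ as in (A.8).

**Storing the mixture.** Put $D^M=P^M-P^0$. For $c\in\mathcal C$,

$$J_M(c)=\sum\lambda(z_1)\Big(\sum_tr_t\Big)\prod_{t=1}^T(P_t^0+D_t^M)(y_t\mid z_t,a_t),$$

where the outer sum is over trajectories whose actions agree with $c$.

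Expand the product. The term using $D^M$ at a specified set of $j$ stages has absolute value at most $T(2\rho)^j$. This follows by bounding the total reward by $T$ and summing absolute values from the last stage backward. Terms with $j\ge3$ therefore total at most

$$T\sum_{j\ge3}\frac{(2x)^j}{j!}\le(e^2-5)Tx^3\le3Tx^3.$$

The remaining terms form a polynomial of degree at most two in the entries of $D^M$. Its coefficient vector has dimension at most $1+n+n^2$ and does not depend on $M$. By Carathéodory's theorem, a mixture of at most $n^2+n+2\le(n+1)^2$ controllers has the same mean coefficient vector as the original mixture. Their returns differ by at most $6Tx^3$ in every environment.

Draw the index of a controller at the start and keep it in memory. This uses at most $(n+1)^{2k+2}\le2^m$ states in total. Since $\sqrt{\ln(2n)/k}\le4\psi$,

$$\Delta_m\le2\eta+6Tx^3\le192Tx^2\psi+134Tx^3.\qquad\square$$

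### A.4 Proof of Lemma 6

**Construction.** There is one environment for each $\theta$. The initial state is fixed. For $t\le s$, set $Z_{t+1}=\omega_t$, regardless of the action. The action $a$ at stage $s+1$ is the guess, and the next state is $(\omega_s,a)$.

At each subsequent stage, this state moves to an absorbing goal with a probability $h$, called the *hazard*, and otherwise remains unchanged. Each stage spent at the goal pays one. All other rewards are zero.

Let $\Psi(h)$ be the expected return with hazard $h$. It is continuous, and $\Psi(0)=0$. The first $r$ trials end by stage $3r+2\le T/2$. For $h\le1/T$,

$$\Psi(h)\ge\frac T2\big(1-(1-h)^r\big)\ge\frac{Trh}4\ge\frac{T^2h}{64}.\tag{A.10}$$

Fix an optimal guessing rule, and let $c_\theta\in[-1,1]$ be its expected payoff given $\theta$. By continuity, we can choose $h(\theta,\omega_s,a)\in[0,\rho]$ so that

$$\Psi\big(h(\theta,\omega_s,a)\big)=\Psi(\rho)\,\frac{2+f(\theta,\omega_s,a)-c_\theta}4.$$

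The nominal environment uses the reference signal laws and hazard zero. All kernels are Markov and within $\rho$ of nominal. Each stage has at most $2N^2$ states, $N$ actions, and $4N^2$ outcomes. The size is therefore at most $8TN^5\le N^6\le n$.

**Comparison.** The optimal guessing rule returns $\Psi(\rho)/2$ in every environment, so $J^\star\ge\Psi(\rho)/2$.

At stage $r+2$ the state is blank. The later behavior of a controller thus depends on the first $r$ signals only through $W_{r+2}$. Since $\mathbb Ec_\theta=v^\star$, its average return over $\theta$ is at most $\Psi(\rho)(2+v_m-v^\star)/4$. Its worst-case return is no larger. Subtract and apply (A.10). □

### A.5 Proof of Proposition 7

**A recall bound.** Let $(K_t,V_t)$, $t\in[r]$, be independent pairs, with $V_t$ uniform on $[N]$ and independent of $K_t$. Let $W$ be an $m$-bit message about these pairs. Suppose a guess based on $(W,K_t)$ equals $V_t$ with probability $p_t$. Independence and Fano's inequality give, in bits,

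$$m\ge\sum_tI(K_t,V_t;W)\ge\sum_tI(V_t;W\mid K_t)\ge\sum_t(p_t\ell-1).$$

By (2),

$$\frac1r\sum_tp_t\le\frac m{r\ell}+\frac1\ell\le\frac14.\tag{A.11}$$

**The game.** The set of times at which the key is shown is independent of $\theta$ and the first $r$ signals. It is nonempty with probability at least $r\rho/2$.

Fix any $m$-bit rule. We compare it with the following full-history rule. If the key is never shown, imitate the $m$-bit rule. Otherwise, return the value of the first signal carrying that key, or a fixed value if there is none.

Condition on any nonempty set of times at which the key is shown. Generate the first $r$ signals by planting $\theta$ independently at each position with probability $\rho$. Let $\mathcal I$ be the set of planted positions.

- If $\mathcal I=\varnothing$, the hidden value is independent of everything observed. Both rules succeed with probability $1/N$.
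- Given any nonempty $\mathcal I$, the full-history rule can fail only if an unplanted signal has the same key. This has probability at most $r/N$.
- Given $\mathcal I=\{t\}$, the first $r$ signals are independent and uniform, and $\theta=\omega_t$. Their joint law with the message does not depend on $t$. By (A.11), the $m$-bit rule succeeds with probability at most $1/4$ given $|\mathcal I|=1$.

When $|\mathcal I|\ge2$, bound the success probability of the $m$-bit rule by one. The conditional difference in payoffs is at least

$$\frac34\,\mathbb P(|\mathcal I|=1)-\frac rN\,\mathbb P(\mathcal I\ne\varnothing)\ge r\rho\Big(\frac34\cdot\frac78-\frac rN\Big)\ge\frac{r\rho}2.$$

Hence $v^\star-v_m\ge(r\rho)^2/4\ge2^{-10}x^2$. □

### A.6 Proof of Proposition 8

**Reduction to the reference law.** Define the planted set $\mathcal I$ as above, and set $f(\text{blank},u,a)=0$.

If $\mathcal I=\varnothing$, the mean payoff is zero. In that case $\theta$ is independent of the observations, and every nonzero parity is balanced. Given $\mathcal I=\{t\}$, the stream has law $Q^r$ conditioned on $\omega_t$ being nonblank, and $\theta=\omega_t$. Finally, $\mathbb P(|\mathcal I|\ge2)\le(r\rho)^2/2$.

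The payoff of any rule is therefore within $(r\rho)^2/2$ of

$$\frac{r\rho(1-\rho)^{r-1}}\kappa\,\mathsf S,\qquad\text{where}\quad \mathsf S=\mathbb E_{Q^r}\sum_{t=1}^rf(\omega_t,u,a).\tag{A.12}$$

All remaining expectations use the reference law $Q^r$. Let $C(\theta)$ count the occurrences of $\theta$ in the stream.

**Full history.** Choose $a_j$ to be the sign of $S_j=\sum_iC(j,i)(-1)^{u\cdot i}$. For each $u\ne0$, this is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $\kappa/d\ge1$, and

$$\mathbb ES_j^4\le\kappa/d+3(\kappa/d)^2\le4(\kappa/d)^2.$$

Hölder's inequality gives $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge\frac12\sqrt{\kappa/d}$. This rule therefore achieves

$$\mathsf S\ge\tfrac12\sqrt{\kappa d}.\tag{A.13}$$

**What a message retains.** Let $W$ be an $m$-bit message and put $\mu_W(\theta)=\mathbb E[C(\theta)\mid W]$. Call $\theta$ *heavy* if $\mu_W(\theta)>1/128$. Let $Q_W$ be the average over $t\in[r]$ of the conditional laws of $\omega_t$ given $W$. Independence and convexity give, in nats,

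$$m\ln2\ge\sum_tI(\omega_t;W)\ge r\,\mathbb E\,\mathrm{KL}(Q_W\|Q).$$

Write $r\,\mathrm{KL}(Q_W\|Q)$ as a sum over symbols of the nonnegative terms $\alpha\ln(\alpha/\alpha')-\alpha+\alpha'$, where $\alpha=rQ_W(\cdot)$ and $\alpha'=rQ(\cdot)$. At $\theta\in\Theta$, we have $\alpha=\mu_W(\theta)$ and $\alpha'\le\kappa/N$.

By (2), $128e\kappa\le44T\le\sqrt N$. A heavy symbol therefore contributes at least

$$\mu_W(\theta)\ln\frac N{128e\kappa}\ge\mu_W(\theta)\frac{\ell\ln2}2.$$

It follows that $\mathbb E\sum_{\theta\text{ heavy}}\mu_W(\theta)\le2m/\ell\le\kappa/64$.

For heavy symbols, use $\mu_W(\theta)^2\le\mu_W(\theta)+\mathbb E[C(\theta)(C(\theta)-1)\mid W]$. For the others, use $\mu_W(\theta)^2\le\mu_W(\theta)/128$. We also have

$$\mathbb E\sum_\theta C(\theta)=\kappa,\qquad \mathbb E\sum_\theta C(\theta)(C(\theta)-1)\le\frac{\kappa^2}N\le\frac\kappa{128}.$$

Together, these bounds give

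$$\mathbb E\|\mu_W\|_2^2\le\frac\kappa{64}+\frac\kappa{128}+\frac\kappa{128}=\frac\kappa{32}.$$

**Bounded memory.** Given $W$, the query and action are independent of the stream. Parseval's identity gives

$$\mathbb E_u\Big(\sum_i\mu_W(j,i)(-1)^{u\cdot i}\Big)^2\le\frac N{N-1}\sum_i\mu_W(j,i)^2\le2\sum_i\mu_W(j,i)^2.$$

By Cauchy–Schwarz, every $m$-bit rule has

$$\mathsf S\le\mathbb E\sum_j\Big|\sum_i\mu_W(j,i)(-1)^{u\cdot i}\Big|\le\sqrt{2d\,\mathbb E\|\mu_W\|_2^2}\le\tfrac14\sqrt{\kappa d}.\tag{A.14}$$

Equations (A.12)–(A.14) and $(1-\rho)^{r-1}\ge7/8$ yield

$$v^\star-v_m\ge\tfrac7{32}\,r\rho\sqrt{d/\kappa}-(r\rho)^2.$$

If $d=r$, then $d/\kappa=1$. Otherwise $\sqrt{d/\kappa}=\min\{1,\ell/\sqrt{128m}\}$. In both cases (2) gives $\sqrt{d/\kappa}\ge\psi/80$. The bounds on $r\rho$ in (2) complete the proof. □

### A.7 Proofs of Theorem 4 and Corollary 5

**The variation term.** Take $\mathfrak M=\{M_0\}$. Show independent uniform values $V_1,\dots,V_r\in[N]$, then a blank, and then an independent uniform index $i\in[r]$. After the guess $a$, use the construction of Appendix A.4, with hazard $b$ if $a=V_i$ and zero otherwise.

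This history-dependent hazard has conditional variation at most $b$, and the size bound is unchanged. Full history earns $\Psi(b)$. By (A.11) with $K_t=t$, an $m$-bit controller earns at most $\Psi(b)/4$. Thus (A.10) gives $\Delta_m\ge2^{-7}T\beta$.

For the claim in Section 5.2, use hazard $\rho$ in place of $b$ in the single deployment environment, and hazard zero in the nominal environment. Nominal variation is then zero, while $\Delta_m\ge2^{-7}Tx$.

**Combining the instances.** Let $D$ be the largest memory loss among the variation instance and the two embedded games. All three satisfy Assumption 1. Lemma 6 and Propositions 7 and 8 give

$$D\ge2^{-7}T\beta,\qquad D\ge2^{-18}Tx^3,\qquad D\ge2^{-21}Tx^2\psi-2^{-14}Tx^3.$$

The last two inequalities imply $Tx^2\psi\le17\cdot2^{21}D$. Hence $T(\beta+x^2\psi+x^3)\le2^{26}D$, which proves Theorem 4. □

**The corollary.** The first regime follows from Theorem 3 with $m=0$. The same theorem shows that $\lceil T\log n\rceil$ bits always suffice. When $\varepsilon\ge268x^3$, it also shows that $\lceil(384x^2\log n/\varepsilon)^2\rceil$ bits suffice.

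Conversely, suppose $m$ bits suffice. By Theorem 4, either $m>2^{-14}T\log n$ or $x^2\psi+x^3\le2^{26}\varepsilon$. Take $c=2^{-27}$. The second alternative is impossible when $\varepsilon\le cx^3$. When $0<\varepsilon\le cx^2$, it forces $\psi<1$, and hence $m\ge2^{-52}x^4\log^2n/\varepsilon^2$. □

## B Relation to robust control and streaming

**Robust control.** Wiesemann et al. (2013) show that nonrectangular uncertainty can require history-dependent policies. Li et al. (2023) bound the error of evaluating a stationary policy through a measure of nonrectangularity. Chen et al. (2022) analyze history-dependent policies trained by domain randomization and stress the role of memory. Our question fixes a memory budget and compares with the best full-history robust policy.

**Finite-state controllers.** Raskin & Sankur (2014) and Chatterjee et al. (2025) construct finite-memory approximations for finitely many environments. The lower bound of van der Vegt et al. (2023) collects evidence and then asks the controller to act on it. Our games share that layout, but every kernel must stay within $\rho$ of a common nominal kernel. Kutay et al. (2026) derive memory lower bounds for POMDPs from decision-relevant regions of the belief space. Bovy et al. (2026) relate controller size to the complexity of synthesis.

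**Borrowed techniques.** Approximating a vector sum by a few sampled terms is Maurey's method (Pisier, 1981). The marking rule is threshold sampling (Duffield et al., 2005). Planting a symbol in a uniform stream comes from the needle problem (Andoni et al., 2008; Lovett & Zhang, 2023). Inequality (A.11) is the standard argument for the index problem (Kremer et al., 1999).

The variation term and the base case (A.9) use standard arguments, and we do not count them as separate contributions. The new results are the matching $(\log n)/\sqrt m$ rate for the second-order term and the third-order floor.
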